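# Gaussian Kernel Interpolation off the Sphere: Failure of Universality and a Log-Squared Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum norm interpolation with the Gaussian kernel when the inputs have i.i.d. coordinates and the dimension $d$ grows more slowly than any power of the sample size $m$. No universality ansatz is assumed. We show that the threshold for benign overfitting is of order $d=(\log m)^2/(\log\log m)^3$. Above this scale, and away from the interpolation peaks, the excess risk is asymptotically the eigenframework prediction multiplied by $\exp(\gamma k^2/d)$. Here $k$ is the degree being learned and $\gamma$ is the variance of a squared coordinate. Below this scale, overfitting is catastrophic at every sample size. In particular, for standard Gaussian inputs there is a wide range of dimensions in which the eigenframework predicts consistency while the true risk tends to infinity.

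## 1 Introduction

Kernel methods can interpolate noisy labels and remain consistent, provided that the input dimension grows with the sample size. Medvedev, Vardi and Srebro [1] asked how slow this growth can be for the Gaussian kernel. For inputs uniform on the sphere and a fixed bandwidth, they found benign overfitting at $d=\exp(\sqrt{\log m})$. Under an eigenvalue condition, they found inconsistency at $d=\log_2m$. These statements concern the risk predicted by the eigenframework, which treats the kernel eigenfunctions as independent Gaussian variables. They left open where this prediction stops being valid.

In this paper we address both questions for the true risk, when the inputs have independent coordinates. This includes Gaussian inputs and uniform inputs on a cube. The prediction misses an effect that is absent on the sphere. The norm of an input has relative fluctuations of order $d^{-1/2}$, and an interpolant of degree $k$ raises them to the power $k$.

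We prove that this multiplies the excess risk by $\exp(\gamma k^2/d)$. The factor tends to one at every polynomial scaling, and also at $d=\exp(\sqrt{\log m})$. It departs from one at $d\asymp(\log m/\log\log m)^2$. At $d\asymp(\log m)^2/(\log\log m)^3$, overfitting becomes catastrophic. For Gaussian inputs, the eigenframework continues to predict benign overfitting between the peaks as long as $d/\log m\to\infty$.

### Related work

**Risk predictions.** The eigenframework is developed in [3, 4] and applied to overfitting in [1, 2, 5]. Misiakiewicz and Saeed [9] prove it under concentration assumptions on the eigenfunctions, which they verify on the sphere at polynomial scaling. For interpolation in fixed dimension, where the prediction has also been questioned, see [11, 12].

**Increasing dimension.** At polynomial scaling, exact risks on the sphere are given in [6, 8], and upper bounds for independent coordinates in [7]. See [10] for product kernels. Our separation of low and high degrees follows [6]. Its operator norm estimates do not reach our regime, where the ratio of consecutive multiplicities can be smaller than $\log m$.

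**Tensors of growing degree.** The closest earlier phenomenon concerns spectra. For sample covariances of random tensors of degree $k$, the Marchenko–Pastur law holds for $k^2=o(d)$, and this condition is sharp [13, 14]; see also [15]. Symmetric polynomials of growing degree change their limiting behavior at the same scale [16]. These works do not treat prediction risk. We also borrow weighted sampling from [17], decoupling of Gram matrices from [18], and the flat limit of kernels from [20].

## 2 Problem formulation and assumptions

**Data and kernel.** We observe $m$ independent pairs with $y_i=f^*(x_i)+\xi_i$. The noise is independent of the inputs, with mean zero and fixed variance $\sigma^2>0$.

**Assumption 1 (Input distribution).** The coordinates $x(1),\dots,x(d)$ are i.i.d. with a fixed law $\mu$ of mean zero and variance one. Either $\mu$ is Gaussian, or it is supported on a compact interval and has there a density bounded above and below by positive constants.

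Put $\gamma=\operatorname{Var}(x(1)^2)$. It equals $2$ for Gaussian coordinates and $4/5$ for uniform ones. The kernel is
$$K(x,x')=\exp\big(-|x-x'|^2/(\tau^2d)\big),$$
with $\tau$ fixed. This is bandwidth $\tau$ for the inputs $x/\sqrt d$, whose norm is close to one. We write $\|\cdot\|_K$ for the RKHS norm and $\|\cdot\|$ for the norm of $L^2(\mu^d)$.

Let $A:\mathbb R^m\to L^2(\mu^d)$ map labels to their minimum norm interpolant. Let $R$ be the test risk, averaged over the training noise and conditional on the training inputs. With $\mathbf f^*=(f^*(x_i))_i$,
$$R=\sigma^2+\|f^*-A\mathbf f^*\|^2+\sigma^2V,\qquad V=\|A\|_F^2.\tag{1}$$

**Main question.** Following [2], overfitting is *benign* if $R\to\sigma^2$ and *catastrophic* if $R\to\infty$, in probability. We ask which growth rates of $d$ lead to each behavior.

**The predicted risk.** Let $(\lambda_\alpha,e_\alpha)$ be the eigenpairs of $K$. Choose $\kappa$ so that the numbers $\mathcal L_\alpha=\lambda_\alpha/(\lambda_\alpha+\kappa)$ sum to $m$. The eigenframework predicts the risk
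$$\tilde R=\mathcal E_0\Big(\sigma^2+\sum_\alpha(1-\mathcal L_\alpha)^2\langle f^*,e_\alpha\rangle^2\Big),\qquad\mathcal E_0=\frac m{m-\sum_\alpha\mathcal L_\alpha^2}.\tag{2}$$
Since $\sum\lambda_\alpha=1$, the sum involving $f^*$ is at most $\kappa\|f^*\|_K^2\le\|f^*\|_K^2/m$.

**Definition 2 (Degree, lower and upper index).** Define $k$, $L$, $U$ and $t$ by
$$L=\binom{d+k}{k}<m\le\binom{d+k+1}{k+1}=U,\qquad t=k^2/d.$$

## 3 Above the threshold: the exact excess risk

The prediction has peaks where $m$ is close to $L$ or $U$. Our first result gives the true risk between them.

**Theorem 3 (Correction to the eigenframework).** Under Assumption 1, let $d\to\infty$ with $d=m^{o(1)}$ and $k^2=o(d\log d)$. Suppose that, for a fixed $\eta>0$,
$$d^\eta L\le m\le d^{-\eta}U,\qquad\|f^*\|_K^2\le m^{1-\eta}.\tag{3}$$
Then
$$R-\sigma^2=(1+o_P(1))\,e^{\gamma k^2/d}\,(\tilde R-\sigma^2).$$
Moreover $\tilde R-\sigma^2=d^{o(1)}(L/m+m/U)$, so overfitting is benign. For Gaussian inputs,
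$$R-\sigma^2=(1+o_P(1))\,\sigma^2\Big(\frac Lm+\frac mU\Big)e^{2k^2/d}.$$

In this range, the predicted excess risk is therefore asymptotically correct if and only if $k^2=o(d)$.

**Remark 4 (Allowed sample sizes and targets).** Since $U/L\ge d^{1/2-o(1)}$, condition (3) admits at least a fraction $1-4\eta-o(1)$ of the interval $(L,U]$ on the logarithmic scale. The targets may depend on $d$ and need not be polynomials.

## 4 Below the threshold: catastrophic overfitting

The next result has no condition on the target, on the distance to a peak, or on how slowly $d$ grows.

**Theorem 5 (Lower bound on the risk).** Under Assumption 1 there are $C_0,c>0$, depending only on $\mu$ and $\tau$, with the following property. If $d\to\infty$ and $k^2\ge C_0d\log d$, then with probability tending to one
$$R\ge\sigma^2\exp\big(c\min\{k^2/d,\ d\}\big).$$

Together, the two theorems determine the order of the threshold.

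**Corollary 6 (How slowly the dimension can grow).** Let $d\to\infty$ with $d=m^{o(1)}$, and put $d_*=(\log m)^2/(\log\log m)^3$.

1. If $d/d_*\to\infty$ and (3) holds, overfitting is benign.
2. If $d\le c\,d_*$ for a sufficiently small $c=c(\mu,\tau)>0$, overfitting is catastrophic for every target.

They also show that the prediction can give the wrong type of overfitting.

**Corollary 7 (Benign in prediction, catastrophic in fact).** Take Gaussian inputs and targets with $\|f^*\|_K^2=o(m)$. Fix $b\in(1/2,1)$, and let $k=\lfloor d^b\rfloor$ and $m=\lceil\sqrt{LU}\rceil$, so that $d=(\log m)^{1/b+o(1)}$. Then $\tilde R\to\sigma^2$, while $R\ge\exp(cd^{2b-1})$ with probability tending to one.

## 5 Proofs outline

Complete proofs of the theorems are in the appendices. Constants $C,c$ depend only on $\mu$, $\tau$ and their subscripts, and $d$ is always large. "With high probability" means with probability tending to one.

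Put $\varepsilon=2/(\tau^2d)$. The kernel is a product of the kernels $e^{-\varepsilon(s-s')^2/2}$, whose eigenpairs in $L^2(\mu)$ we denote by $(\ell_n,e_n)_{n\ge0}$. Thus $\alpha\in\mathbb N_0^d$, $\lambda_\alpha=\prod_j\ell_{\alpha_j}$ and $e_\alpha(x)=\prod_je_{\alpha_j}(x(j))$.

For $z\ge0$, introduce the weight
$$\omega(s)=e^{-zs^2}/\mathbb Ee^{-zs^2},\qquad\omega(x)=\prod_j\omega(x(j)).$$
A tilde on a kernel, kernel matrix or eigenpair refers to the kernel multiplied by $\sqrt\omega$ in both variables. Its eigenfunctions are again orthonormal for $\mu$.

**Lemma 8 (One coordinate).** The following hold uniformly for small $z\ge0$ and for $s$ in the support of $\mu$.

(a) We have $\tilde\ell_0=1+O(\varepsilon)$, $\tilde\ell_1=\varepsilon(1-\gamma z+O(z^2+\varepsilon))$ and $\tilde\ell_2=\ell_2(1+O(z+\varepsilon))$. For $n\ge1$, $(c\varepsilon)^n/n!\le\tilde\ell_n\le(C\varepsilon)^n$.

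(b) We have $\|\tilde e_n/\tilde e_0\|_{L^p(\mu)}\le C_p^n$ for every $p<\infty$, and
$$\log(\tilde e_0^2/\omega)=O(\varepsilon)(1+s^2),\qquad(\tilde e_1/\tilde e_0)^2=s^2+O(z+\sqrt\varepsilon)(1+s^2).$$

(c) If $z=\varepsilon^\beta$ with $0<\beta\le1$, then, up to errors $O(z^2+\varepsilon)(1+s^2)$,
$$\log\sum_n\ell_n^\beta e_n^2=zs^2,\qquad\log\sum_n\tilde\ell_n^\beta\tilde e_n^2=z.$$

**Proof sketch of Theorem 3.** On the sphere, the modes of degree above $k$ act as a constant ridge. Here they act as a ridge proportional to
$$W(x)=\exp\Big(\frac kd(|x|^2-d)-\frac{\gamma t}2\Big).\tag{4}$$
The interpolant is then close to a weighted regression with weights $1/W$. Its variance is inflated by $\mathbb EW\cdot\mathbb EW^{-1}\approx e^{\gamma t}$. These approximations hold outside subspaces of very small relative dimension. A fourth moment bound on the singular values of $A$ shows that those subspaces do not contribute.

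**Proof sketch of Theorem 5.** For many label vectors, the interpolant has so small an RKHS norm that it behaves like a polynomial of degree about $k$. Most of the $L^2$ mass of a typical such polynomial lies on atypical inputs. Fitting labels of unit size at typical inputs therefore forces a large $L^2$ norm.

**Proof of Corollary 6.** If $d\ge\log^3m$, then $k\le\log_2m$ and $t\to0$. If $\log^{3/2}m\le d\le\log^3m$, then $\log m\asymp k\log d$, so $t/\log d\asymp d_*/d$. If $d\le\log^{3/2}m$, the inequality $\log m\le(k+1)\log(d+1)$ gives $t/\log d\to\infty$. Now apply Theorems 3 and 5. ∎

**Proof of Corollary 7.** For Gaussian inputs, $\lambda_\alpha$ is a strictly decreasing function of $|\alpha|$, by (14) below. Hence $L$ and $U$ are the lower and upper indices of [1], and $\mathcal E_0\le(1-L/m)^{-1}(1-m/U)^{-1}$ by [1, 5]. This tends to one because $U/L\to\infty$. Apply (2) and Theorem 5. ∎

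## 6 Summary

For Gaussian kernel interpolation with independent coordinates, we found the order of the slowest growth of the dimension that permits benign overfitting, and the exact correction to the eigenframework above it. The constant in the threshold remains open. If the Gaussian formula of Theorem 3 extends to $k^2\asymp d\log d$, the transition is at $d\sim4d_*$. We have not proved this extension, and Theorem 3 does not describe the peaks.

## A Proof of Theorem 3

Here $k\to\infty$ and $e^t=d^{o(1)}$. Put $z=k/d=\varepsilon^\beta$, so that $z\le d^{-1/2+o(1)}$ and $1/3\le\beta\le1$. We use without comment that
$$U\le dL,\quad(e/z)^k\le3\sqrt k\,L,\quad\binom dk=d^{o(1)}L,\quad de^k=m^{o(1)},\quad\log^2m\le d\log^3d.$$
A bar denotes an average over the $d$ coordinates. We write $\mathbf K$ for the kernel matrix, and $\boldsymbol\omega$, $\mathbf W$ for the diagonal matrices of values at the sample.

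### A.1 Three tools

Write $\|X\|_p=(\mathbb E\operatorname{tr}|X|^p)^{1/p}$, and let $p$ be a multiple of four. For independent positive semidefinite $P_i$ and independent centered symmetric $Y_i$, the matrix Rosenthal inequalities [19] state that
$$\Big\|\sum P_i\Big\|_p\le Cp\Big[\Big\|\sum\mathbb EP_i\Big\|_p+\Big(\sum\|P_i\|_p^p\Big)^{1/p}\Big],\tag{5}$$
$$\Big\|\sum Y_i\Big\|_p\le Cp\Big[\Big\|\Big(\sum\mathbb EY_i^2\Big)^{1/2}\Big\|_p+\Big(\sum\|Y_i\|_p^p\Big)^{1/p}\Big].\tag{6}$$
They are dimension free, and so extend to trace class operators.

**Lemma 9 (Gram matrices).** Let $\psi_1,\dots,\psi_m$ be i.i.d. vectors with $|\psi_1|\le1$ and $m\mathbb E\psi_1\psi_1^\top\preceq\theta\le1$. The off-diagonal part $\Delta$ of their Gram matrix satisfies
$$\mathbb E\operatorname{tr}\Delta^{2p}\le m(Cp)^{2p}\big(\theta^p+m\mathbb E\langle\psi_1,\psi_2\rangle^{2p}\big).$$

*Proof.* Put $y=m^{-1/(2p)}\|\Delta\|_{2p}$. The matrix $\Delta$ is four times the average of its blocks $\Delta_{I,I^c}$ over all subsets $I$. Given the vectors indexed by $I^c$, the rows $r_i$ of this block are independent. Moreover $\sum\mathbb Er_ir_i^\top$ is at most $\theta$ times the Gram matrix on $I^c$. Apply (5) to $\sum r_ir_i^\top$, and then to the scalar sum $|r_i|^2$ conditionally on $\psi_i$. This gives
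$$y^2\le Cp\,\theta(1+y)+Cp^2\big[\theta+(m\mathbb E\langle\psi_1,\psi_2\rangle^{2p})^{1/p}\big].$$
Solve for $y$. ∎

**Lemma 10 (Incoherence).** Suppose $\sqrt z\le\zeta=o(1)$ and $0\le c_\alpha\le\zeta^{|\alpha|}$. For independent inputs $x,x'$ and fixed even $q$,
$$\mathbb E\Big(\sum_\alpha c_\alpha\tilde e_\alpha(x)\tilde e_\alpha(x')\Big)^q\le\exp(C_qd\zeta^2).$$
The same holds without tildes.

*Proof.* Expand the power. Each product of the $c_\alpha$ is multiplied by a squared expectation, so we may take $c_\alpha=\zeta^{|\alpha|}$. The result is the $d$-th power of
$$\sum_{n_1,\dots,n_q}\zeta^{n_1+\dots+n_q}(\mathbb E\,\tilde e_{n_1}\cdots\tilde e_{n_q})^2.$$
Since $\tilde e_0=1+O(z)$ in every $L^p$, the terms of total degree zero and one sum to $1+O(z)$. The rest is $O(\zeta^2)$ by Lemma 8(b) and Hölder's inequality. ∎

**Lemma 11 (Symmetric means).** For $g_1,\dots,g_d\ge0$, let $E_n(g)$ be the average of $\prod_{j\in S}g_j$ over sets $S$ of size $n$. Put $\pi_r=\sum_j(g_j/(d\bar g))^r$. If $n\pi_2\le1/4$, then
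$$E_n(g)\ge\bar g^ne^{-2n^2\pi_2},\qquad\log\frac{E_n(g)}{\bar g^n}=-\binom n2\Big(\pi_2-\frac1d\Big)+O(n^3\pi_3).$$

*Proof.* Let $P_j$ be the probability that $j$ independent indices, drawn with probabilities proportional to $g$, are distinct. Truncating Newton's identity gives
$$0\le P_{j+1}-P_j+j\pi_2P_{j-1}\le j(j-1)\pi_3P_{j-2}.$$
By induction $P_{j+1}/P_j\ge1-2j\pi_2\ge1/2$. Since $\pi_2^2\le\pi_3$, it follows that $\log(P_{j+1}/P_j)=-j\pi_2+O(j^2\pi_3)$. Finally, $E_n(g)/\bar g^n$ is $P_n$ divided by its value for constant $g$. ∎

### A.2 An a priori bound

**Proposition 12.** With high probability, $\operatorname{tr}|A|^4\le d^C/m$ and $\|f^*-A\mathbf f^*\|^2\le m^{-1+o(1)}\|f^*\|_K^2$.

*Proof.* **A sampling inequality.** Put $\kappa'=d^{12}\varepsilon^k$, $b_\alpha=\tilde\lambda_\alpha/(\tilde\lambda_\alpha+\kappa')$ and $\psi(x)=m^{-1/2}(\sqrt{b_\alpha}\,\tilde e_\alpha(x))_\alpha$. Since $b_\alpha\le(\tilde\lambda_\alpha/\kappa')^\beta$, Lemma 8(c) gives
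$$|\psi(x)|^2\le d^{-3}\exp\big(C(t+1)(1+|x|^2/d)\big).\tag{7}$$
This is at most $d^{-2}$ on $\{|x|^2\le2d\}$, a set that contains the whole sample with high probability. Truncating $\psi$ to this set changes $m\mathbb E\psi\psi^\top=\operatorname{diag}(b_\alpha)$ by at most $me^{-cd}=o(1)$. Apply (6) with $p=4\lceil\log m\rceil$. Its right side is at most $Cp\,m^{1/p}/d=o(1)$. Hence $\sum_i\psi(x_i)\psi(x_i)^\top$ is within $1/2$ of $\operatorname{diag}(b_\alpha)$ in operator norm, with high probability.

For $f$ in the RKHS, write $\sqrt\omega f=\sum u_\alpha\sqrt{b_\alpha}\,\tilde e_\alpha$. Then $|u|^2=\|\sqrt\omega f\|^2+\kappa'\|f\|_K^2$, and so
$$|u|^2\le\frac2m\sum_i\omega(x_i)f(x_i)^2+2\kappa'\|f\|_K^2.\tag{8}$$
Let $S$ be the map $u\mapsto f\in L^2(\mu^d)$. Since $\sqrt\omega S$ is a contraction, Jensen's trace inequality and (7) give, for every fixed $p\ge1$,
$$\operatorname{tr}|S|^{2p}\le m\,\mathbb E[|\psi|^2\omega^{-p}]\le m.\tag{9}$$
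In particular $\|S\|\le m^{o(1)}$. The function $f^*-A\mathbf f^*$ vanishes on the sample and has RKHS norm at most $\|f^*\|_K$. Since $\kappa'\le d^{12}z^k=m^{-1+o(1)}$, inequality (8) proves the second claim.

**Small eigenvalues of the kernel matrix.** Let $n=k+j$ with $j\le\lceil\log^5d\rceil$. Put $\Psi=\binom dn^{-1/2}(\tilde e_\alpha)$, where $\alpha\in\{0,1\}^d$ and $|\alpha|=n$. With $g=(\tilde e_1/\tilde e_0)^2$ evaluated at the coordinates of $x$,
$$|\Psi(x)|^2=E_n(g)\prod_l\tilde e_0(x(l))^2.$$
Let $a=\overline{s^2}-1$. If $|a|\le1/4$ and $\overline{s^4}\le C\log^3d$, Lemmas 8 and 11 give
$$\log|\Psi|^2\ge-C(t+1)(1+\overline{s^4})-j|a|-na^2.$$
We use two choices of $j$ and of a lower bound $\rho$ for $|\Psi|^2$. Both rest on Bernstein's inequality and on concentration of the $\ell^4$ norm.

- With high probability, all but $me^{-d^{1/4}}$ sample points have $|a|\le d^{-1/3}$ and $\overline{s^4}\le C$. They satisfy $|\Psi|^2\ge\rho$ for $j=40$ and $\rho=1/d$.
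- With high probability, all sample points have $a^2\le C(\log m)/d$ and $\overline{s^4}\le C\log^3d$. They satisfy $|\Psi|^2\ge\rho$ for $j=\lceil\log^5d\rceil$ and $\rho=e^{-\log^5d}$.

In both cases $\rho\binom dn\ge d^{10}m$ and $\log(1/\rho)=o(n\log d)$. Apply Lemma 9 to the vectors $\mathbf 1\{|\Psi|^2\ge\rho\}\Psi/|\Psi|$, with $\theta=d^{-10}$ and $p=4\lceil\log m/\log d\rceil$. By Lemma 10 with $\zeta^2=n/d$, the 26th moment of their inner product is at most $\rho^{-26}\binom dn^{-13}e^{Cn}\le m^{-12}$. Therefore
$$\Pr(\|\Delta\|>1/2)\le m\,d^{2p}(d^{-10p}+m^{-11})\le2/m.$$
On the retained points, the principal submatrix of $\tilde{\mathbf K}$ is thus at least $\frac12\tilde\ell_0^{d-n}\tilde\ell_1^n\rho\binom dn\ge m\varepsilon^{k+j}$. By interlacing, the two choices together give $\operatorname{tr}(m\kappa'\tilde{\mathbf K}^{-1})^6\le d^Cm$.

**Conclusion.** By (8), $A=SA'\boldsymbol\omega^{1/2}$, where $A'^\top A'\preceq2/m+2\kappa'\tilde{\mathbf K}^{-1}$. Also $\operatorname{tr}\boldsymbol\omega^6\le dm$ with high probability. The first claim follows from (9) and Hölder's inequality with three Schatten exponents equal to $12$. ∎

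### A.3 Regular modes

Call a quantity *negligible* if it is $O(d^{-D})$ for every $D$. For a random scalar, $Y\prec a$ means that $\Pr(|Y|>d^\delta a)$ is negligible for every $\delta>0$. Put
$$J=\lceil\log^2d\rceil,\qquad v=\sum_{|\alpha|>k}\lambda_\alpha.$$
Given $h$, call $\alpha$ *regular* if $\big||\alpha|-k\big|\le J$ and $\sum_{j:\alpha_j\ge2}\alpha_j^2\le h$.

**Lemma 13.** One can choose $h=o(\log d)$ so that the following hold.

1. The irregular modes of degree at most $k+1$ number a negligible multiple of $L$. Those of degree above $k$ carry a negligible fraction of $v$.
2. We have $\lambda_\alpha=d^{o(1)}\varepsilon^{|\alpha|}$ uniformly over regular $\alpha$, and $v=d^{o(1)}U\varepsilon^{k+1}$.

*Proof.* Fix $n\le k+J$ and put $b(\alpha)=\sum_{j:\alpha_j\ge2}\alpha_j$. The number of modes of degree $n$ with $j_r$ entries equal to $r$, for each $r\ge2$, is at most
$$\frac{d^n}{n!}\prod_{r\ge2}\frac{(d(n/d)^r)^{j_r}}{j_r!}.$$
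For each fixed $B\ge1$, it follows that $\sum_{|\alpha|=n}B^{b(\alpha)}\le d^{o(1)}d^n/n!$. The terms having an entry above a fixed $r_0$ contribute at most $d^{2-r_0/3}d^n/n!$. For fixed $\delta>0$, the terms with $b(\alpha)>\delta\log d$ contribute a negligible multiple of $d^n/n!$, by Markov's inequality with a larger $B$.

Since $r_0$ is arbitrary, the terms with $\sum_{j:\alpha_j\ge2}\alpha_j^2>\delta\log d$ also contribute a negligible multiple of $d^n/n!$. Define $h$ by letting $\delta\to0$ slowly enough. As $\lambda_\alpha\le C\varepsilon^nC^{b(\alpha)}$, this controls both the number and the eigenvalue sum of these modes.

There are at most $z^JL$ modes of degree below $k-J$. Finally,
$$\sum_{|\alpha|>k+J}\lambda_\alpha\le(\varepsilon/z)^{k+J}\Big(\sum_n(z/\varepsilon)^n\ell_n\Big)^d\le2^{-J}dL\varepsilon^k.$$
Lemma 8(a) gives the size of each regular eigenvalue, and summing gives the size of $v$. ∎

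Let $\Lambda_\alpha$ be the average of $e_\alpha^2$ over permutations of the coordinates, and recall $W$ from (4).

**Lemma 14.** Outside an event of negligible probability, $\Lambda_\alpha=W(1+O(d^{-1/3}))$ for all regular $\alpha$. Also, uniformly over regular $\alpha$,
$$\mathbb E[e_\alpha^2W^{-1}]=1+O(d^{-1/3}),\qquad\mathbb E[e_\alpha^2W^{-2}]=e^{\gamma t}(1+O(d^{-1/3})).\tag{10}$$

*Proof.* Put $g_r=(e_r/e_0)^2$, for $r\le1+\sqrt h$. Lemma 8(b), the normalization $\mathbb Ee_r^2=1$ and (6) give
$$\overline{g_r}-1\prec d^{-1/2},\qquad\max_jg_r(x(j))\prec1,\qquad\overline{g_1}-\overline{s^2}\prec d^{-1},$$
$$\overline{g_1^2}-1-\gamma\prec d^{-1/2},\qquad\sum_j\log e_0(x(j))^2\prec d^{-1/2}.$$
To average over permutations, first place the $n=k+O(J)$ entries of $\alpha$ that equal one. By Lemma 11, $\log E_n(g_1)-\log W\prec d^{-1/2}$. Then place the remaining nonzero entries, of which there are at most $h$, one at a time. Each contributes an average of some $g_r$ over all but at most $k+J$ coordinates. Whichever coordinates are omitted, this average differs from one by $\prec d^{-1/2}$. This proves the first claim.

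For $a\in\{1,2\}$, the expectation $\mathbb E[e_r^2e^{-az(s^2-1)}]$ equals

- $1+a^2\gamma z^2/2+O(z^3+z\varepsilon)$ for $r=0$;
- $1-a\gamma z+O(z^2+z\sqrt\varepsilon)$ for $r=1$;
- $1+O(C^rz)$ for $r\ge2$.

Multiplying over the coordinates gives $\log\mathbb E[e_\alpha^2W^{-a}]=\gamma t(a^2-a)/2+O(d^{-1/3})$. ∎

We also need moments. Let $G=\sum_nz^ne_n^2$. The variable $(1-z)G$ has mean one and equals $1+O(z)$ in every $L^p$, so its $p$-th moment is $1+O(z^2)$. Hence, for fixed $p$,
$$\Big\|\sum_{|\alpha|\le k+1}e_\alpha^2\Big\|_{L^p}\le z^{-k-1}\|G\|_{L^p}^d\le d^2L.\tag{11}$$
Put $\Lambda=L^{-1}\sum_{|\alpha|\le k}e_\alpha^2$. All fixed moments of $W^{\pm1}$ are $e^{O(t)}=d^{o(1)}$. Lemmas 13 and 14 give $\Lambda\prec1$, and with (11) all fixed moments of $\Lambda$ are $d^{o(1)}$.

### A.4 Evaluation of the variance

For a random matrix, $X\prec a$ means the following: for every $\delta>0$, the expected number of singular values above $d^\delta a$ is a negligible multiple of $m$. By Weyl's inequalities, this relation respects sums and products.

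Put $\vartheta=d^{-\eta/2}$, and note that (3) forces $\eta\le1/2$. If $X$ and $Y$ are invertible, $X^{-1}\prec1$ and $Y-X\prec\vartheta$, then $Y^{-1}-X^{-1}\prec\vartheta$.

Let $\Phi=(e_\alpha(x_i))$ and $\Sigma=\operatorname{diag}(\lambda_\alpha)$. Use the subscript $1$ for $|\alpha|\le k$ and the subscript $2$ for $|\alpha|>k$. The matrix $\mathbf K_2=\Phi_2\Sigma_2\Phi_2^\top$ is almost surely invertible, because the eigenfunctions are analytic and linearly independent. The two blocks of $A=\Sigma\Phi^\top\mathbf K^{-1}$ are
$$A_1=(\Sigma_1^{-1}+\Phi_1^\top\mathbf K_2^{-1}\Phi_1)^{-1}\Phi_1^\top\mathbf K_2^{-1},\qquad A_2=\Sigma_2\Phi_2^\top\mathbf K_2^{-1}(I-\Phi_1A_1).\tag{12}$$
We compare $A$ with $A^0=m^{-1}\Theta\Phi^\top\mathbf W^{-1}$, where $\Theta$ is diagonal. Its entry is $1$ for regular modes of degree at most $k$, is $m\lambda_\alpha/v\le1$ for regular modes of degree $k+1$, and is zero otherwise.

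**The high degree kernel.** By Lemma 13 and a trace bound, the irregular part of $\mathbf K_2/v$ is $\prec1/d$. By Lemma 14, the diagonal of its regular part differs from $\mathbf W$ by $\prec\vartheta$.

The regular coefficients satisfy $\lambda_\alpha/v\le d^{o(1)}U^{-1}\varepsilon^{|\alpha|-k-1}$. Lemma 10 with $\zeta=\sqrt z$ therefore bounds the fourth moment of an off-diagonal entry by $m^{-2+o(1)}$. Discard the negligible fraction of points whose feature vector has norm above $d^\delta$, rescale, and apply Lemma 9 with $\theta=d^{o(1)}m/U$ and arbitrary fixed $p$. We obtain $\mathbf K_2/v-\mathbf W\prec\vartheta$. Since $\mathbf W^{\pm1}\prec1$,
$$v\mathbf K_2^{-1}-\mathbf W^{-1}\prec\vartheta.$$

**The low degree block.** Let $\Gamma=(\mathbb E[e_\alpha e_{\alpha'}/W])_{|\alpha|,|\alpha'|\le k}$. Jensen's trace inequality gives $\operatorname{tr}\Gamma^{\pm p}\le L\,\mathbb E[\Lambda W^{\mp p}]$, so $\Gamma^{\pm1}\prec1$. The same inequality and (6) give
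$$\big\|m^{-1}\Phi_1^\top\mathbf W^{-1}\Phi_1-\Gamma\big\|_p^p\le C_p\Big[L\Big(\frac Lm\Big)^{p/2}\mathbb E\frac{\Lambda^{1+p/2}}{W^p}+m\Big(\frac Lm\Big)^p\mathbb E\frac{\Lambda^p}{W^p}\Big].$$
This difference is therefore $\prec\vartheta$, and $\Phi_1\prec\sqrt m$. By Lemma 13, $(v/m)\Sigma_1^{-1}\prec U\varepsilon/m\le CL/m$. Now (12) yields $A_1\prec m^{-1/2}$ and
$$A_1-m^{-1}\Gamma^{-1}\Phi_1^\top\mathbf W^{-1}\prec\vartheta m^{-1/2}.$$

Next we replace $\Gamma$ by the identity. Write $W^{-1}=\prod_jw(x(j))$, and fix a regular $\alpha$ of degree at most $k$. If $\alpha'\ne\alpha$ and $|\alpha'|\le|\alpha|$, then $\alpha'$ differs from $\alpha$ in one of the at most $k$ positions $j$ with $\alpha_j>0$. By Bessel's inequality, the sum of $\Gamma_{\alpha\alpha'}^2$ over these $\alpha'$ is at most
$$\sum_{j:\alpha_j>0}\|(w-1)e_{\alpha_j}\|^2\prod_{l\ne j}\|we_{\alpha_l}\|^2\le kz^2d^{o(1)}\le d^{-1/3}.$$
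By symmetry and (10), the regular block of $\Gamma-I$ has squared Frobenius norm $O(d^{-1/3}L)$. The remaining rows and columns number a negligible multiple of $m$.

**The high degree block.** We have $\Sigma_2^{1/2}\Phi_2^\top\prec\sqrt v$ and $\Sigma_2\prec v/U$. After the regular modes of degree $k+1$ are removed, the latter bound improves to $v/(dU)$. By (12), $A_2-A_2^0$ is the sum of a matrix $\prec\vartheta U^{-1/2}$ and a matrix $\prec U^{-1/2}$ of rank at most $L$.

**Combining the blocks.** For every fixed $D$, with high probability $A-A^0=X+Y$, where
$$\|X\|_F^2\le d^{-\eta/2}(L/m+m/U),\qquad\operatorname{rank}Y\le d^{-D}m.$$
The columns $a_i$ of $A^0$ are i.i.d. By (11), $\mathbb E|a_i|^4\le d^C/m^2$ and $\operatorname{tr}(\mathbb Ea_ia_i^\top)^2\le d^C/m^3$. Hence $\mathbb E\operatorname{tr}|A^0|^4$ and $\operatorname{Var}\|A^0\|_F^2$ are both at most $d^C/m$.

By Proposition 12 and Cauchy–Schwarz, the largest $d^{-D}m$ squared singular values of $A-A^0$ sum to at most $d^{C-D/2}$. The others sum to at most $\|X\|_F^2$. On the other hand, (10) and Lemma 13 give
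$$\mathbb E\|A^0\|_F^2=(1+o(1))\,e^{\gamma t}\,\frac{\operatorname{tr}\Theta^2}m,\qquad\frac{\operatorname{tr}\Theta^2}m=d^{o(1)}\Big(\frac Lm+\frac mU\Big)\ge\frac1d.$$
Taking $D$ large, we conclude that $V=(1+o_P(1))e^{\gamma t}\operatorname{tr}\Theta^2/m$.

**The prediction.** For each fixed $a>0$, Lemma 13 gives $\sum_\alpha\lambda_\alpha/(\lambda_\alpha+av/m)=(1+o(1))m/a$. Hence $\kappa\sim v/m$, and $\mathcal L_\alpha\sim\Theta_\alpha$ uniformly over regular modes of degree at most $k+1$. The other regular modes contribute at most $d^{-1+o(1)}m/U$ to $\sum\mathcal L_\alpha^2/m$, and the irregular ones contribute a negligible amount. Thus $\mathcal E_0-1\sim\operatorname{tr}\Theta^2/m$.

For Gaussian inputs, (14) gives $v\sim U\lambda_\alpha$ when $|\alpha|=k+1$, so $\operatorname{tr}\Theta^2/m\sim L/m+m/U$. Finally, the terms involving $f^*$ in (1) and (2) are at most $m^{-\eta+o(1)}$, which is negligible. ∎

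## B Proof of Theorem 5

By (1), it suffices to bound $V$ from below.

**Lemma 15.** Suppose that $\mathbf K$ has at least $n$ eigenvalues of size at least $\delta$. Let $K'$ be another positive semidefinite kernel, with $K'(x_i,x_i)\le M$ for all but $n/4$ indices. Then there is a subspace of dimension at least $n/2$ whose unit vectors $y$ satisfy:

1. $\|Ay\|_K^2\le1/\delta$;
2. every $F$ with $\sum_iy_iF(x_i)\ge1/2$ has $\|F\|_{K'}^2\ge n/(16mM)$.

In particular, for $K'=\sum_\alpha\lambda_\alpha^\beta e_\alpha\otimes e_\alpha$ with $0<\beta<1$,
$$V\ge\frac n2\Big(\frac{n\delta^\beta}{16mM}\Big)^{1/(1-\beta)}.\tag{13}$$

*Proof.* Start with the spectral subspace of $\mathbf K$ for $[\delta,\infty)$, and require $y$ to vanish at the exceptional indices. On the other indices, $\mathbf K'$ has at most $n/4$ eigenvalues above $4mM/n$. Require $y$ to be orthogonal to their eigenvectors. Both properties follow, the second by Cauchy–Schwarz. For (13), apply $\|f\|_{K'}^2\le\|f\|^{2(1-\beta)}\|f\|_K^{2\beta}$ to $f=Ay$, and sum over an orthonormal basis of the subspace. ∎

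### B.1 The case $k\le z_0d$

Here $z_0$ is a small constant, fixed below. For $z=\varepsilon^\beta\in[k/(2d),8k/d]$ we have $\beta\le2/3$ and $\varepsilon\le z^2$. Put
$$Z=\sum_n\ell_n^\beta,\qquad\tilde Z=\sum_n\tilde\ell_n^\beta,\qquad w_n=\tilde\ell_n^\beta/\tilde Z.$$
Then $w_1=z+O(z^2)$, $w_2=O(z^2)$ and $\sum_{n\ge3}w_n=O(z^3)$. Let $\mathcal A$ consist of the modes with $\lfloor dw_1\rfloor$ ones, $\lfloor dw_2\rfloor$ twos, and zeros elsewhere. They share one weighted eigenvalue $\tilde\lambda$.

At the left endpoint for $z$ we have $|\mathcal A|\le L<m$. At the right endpoint, $|\mathcal A|\ge\binom d{4k}\ge U$. The $w_n$ are continuous in $z$, so we may fix $z$ with $m\le|\mathcal A|\le d^2m$.

Put $T=dz^2\ge t/4$ and $H=d^Ce^{Cdz^3}$, with $C$ large. The probability of a type on three symbols is at least $(d+1)^{-3}$ times the exponential of $-d$ times its relative entropy. This and Lemma 8(a) give
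$$|\mathcal A|\,\tilde\lambda^\beta\ge\tilde Z^d/H,\qquad(\tilde Z/Z)^d\ge e^{-\beta\gamma T}/H.$$

Consider the two variables $\log\omega(s)$ and $\log(\sum\ell_n^\beta e_n(s)^2/Z)$. Each has the form $Y=\pm z(s^2-1)+O(z^2)(1+s^2)$ with $\mathbb Ee^Y=1$. Hence $\mathbb EY=-\gamma z^2/2+O(z^3)$. With $K'$ as in (13), call $x$ *typical* if
$$\omega(x)\le e^{-0.49\gamma T},\qquad K'(x,x)\le M:=Z^de^{-0.49\gamma T}.$$
By Bernstein's inequality, this fails with probability at most $e^{-c_1T}$. Choose $z_0$ small and $C_0$ large, so that $H^{10}\le e^{c_1T}$ and $H^{24}\le e^{0.05\gamma T}$.

Let $\psi=|\mathcal A|^{-1/2}(\tilde e_\alpha)_{\alpha\in\mathcal A}$. Then $\mathbb E|\psi|^2=1$, and
$$|\psi(x)|^2\le H\prod_j\sum_nw_n\tilde e_n(x(j))^2.$$
Each factor has mean one and, by Lemma 8(c), variance $O(z^4)$. Thus $\mathbb E|\psi|^4\le H^3$.

Let $G$ be the Gram matrix of $\psi$ at the typical sample points. Since $H^3=o(m)$, Cauchy–Schwarz and Chebyshev's inequality give $\operatorname{tr}G\ge3m/4$ with high probability. Also $\mathbb E\operatorname{tr}G^2\le mH^3+m^2/|\mathcal A|$, so $\operatorname{tr}G^2\le mH^4/16$ with high probability. Consequently $G$ has at least $n=m/H^4$ eigenvalues of size at least $1/2$.

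On the typical points, $\mathbf K\succeq\tilde\lambda|\mathcal A|\,\boldsymbol\omega^{-1/2}G\boldsymbol\omega^{-1/2}$. With high probability, at most $n/4$ points are atypical. Lemma 15 therefore applies with $\delta=\frac12\tilde\lambda|\mathcal A|e^{0.49\gamma T}$, and
$$\frac{n\delta^\beta}{16mM}\ge\frac{|\mathcal A|^{\beta-1}}{32H^6}\,e^{(0.49-0.51\beta)\gamma T}.$$
For $\beta\le2/3$ we have $0.49-0.51\beta\ge0.45(1-\beta)$. Hence (13) gives $V\ge H^{-24}e^{0.45\gamma T}\ge e^{\gamma t/10}$.

### B.2 The case $k>z_0d$

Put $q=k+1$ and $\zeta=q/(q+d)$. Now $m\asymp U$ and $\log m\le Cq$. Stirling's formula gives $m=\zeta^{-q}(1-\zeta)^{-d}e^{o(d)}$.

**Eigenvalues of the kernel matrix.** The average of $(d/q)\sum_j\alpha_j^2$ over $|\alpha|\le q$ is at most $d+2q$. Keep the $m$ multi-indices for which this quantity is smallest, and form the square matrix
$$N_{i\alpha}=e^{-q|x_i|^2/(2d)}\sqrt{(q/d)^{|\alpha|}/\alpha!}\;x_i^\alpha.$$
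Its rows have norm at most one.

Since $\mu$ has a bounded density, $\mathbb E\log|s-r|\ge-C$ for every complex $r$. The lexicographically leading coefficient of the polynomial $\det(x_i^\alpha)$ is $\pm1$. Factoring and integrating one variable at a time therefore gives $\mathbb E\log|\det(x_i^\alpha)|\ge-Cqm$. Moreover,
$$\log\alpha!-|\alpha|\log(q/d)\le(d/q)\sum_j\alpha_j^2.$$
Hence $\mathbb E\log\det NN^\top\ge-Cqm$.

The positive logarithms of the eigenvalues of $NN^\top$ sum to at most $m$. By Markov's inequality, with high probability at least $m/2$ of these eigenvalues exceed $e^{-q\sqrt{\log d}}$. The Taylor expansion of $e^{\varepsilon x\cdot x'}$ gives $\mathbf K\succeq(\varepsilon d/q)^qDNN^\top D$, with $D\succeq I$ diagonal. So in Lemma 15 we may take
$$n=m/2,\qquad\delta=(\varepsilon d/q)^qe^{-q\sqrt{\log d}}.$$

**Gaussian coordinates.** Use (14) with $z=0$, and choose $\beta$ with $r^\beta=\zeta$. Since $q\log(1/\zeta)\le d$, we have $\beta\to0$, $\beta\log m=o(d)$ and
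$$\beta\log\delta=q\log\zeta+o(d)(1+|\log(q/d)|).$$
By (15), with high probability we may take $M=(1-\zeta^2)^{-d/2}\exp(d\zeta/(1+\zeta)+o(d))$. With $u=2q/d\ge2z_0$,
$$\log\frac{m\delta^\beta}M=\frac d2\Big(\log(1+u)-\frac u{1+u}\Big)+o(d)(1+|\log u|)\ge cd.$$
Now (13) gives $V\ge e^{cd/2}$.

**Bounded coordinates.** Let $Q_n$ be the orthonormal polynomials of $\mu$, and put $G_\zeta=(1-\zeta)\sum_n\zeta^nQ_n^2$. This function has mean one. We claim that $\mathbb E\sqrt{G_\zeta}\le1-c$, uniformly for $z_0/(1+z_0)\le\zeta<1$. Equivalently, $\mathbb E(\sqrt{G_\zeta}-1)^2\ge2c$.

For this claim, rescale the support to $[-1,1]$. The Christoffel estimate for Lebesgue measure [22] transfers to $\mu$ by comparison of the measures, and gives
$$\sum_{n<l}Q_n(s)^2\asymp l\big/\big(\sqrt{1-s^2}+1/l\big).$$
For $\zeta$ near one, taking $l=\lceil1/(1-\zeta)\rceil$ shows that $G_\zeta\ge4$ on a fixed neighborhood of $s=1$. For the remaining compact range of $\zeta$, the series and its derivative converge uniformly. Every $Q_n^2$ with $n\ge1$ has positive derivative at $s=1$, because its zeros are interior. So $G_\zeta$ is not constant, and the claim follows by continuity in $\zeta$.

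Put $q'=\lceil q(1+(\log d)^{-1/4})\rceil$ and $a(x)=e^{-\varepsilon|x|^2/2}\in[c,1]$. Take
$$K'(x,x')=a(x)a(x')\sum_{|\alpha|\le q'}Q_\alpha(x)Q_\alpha(x').$$
Then
$$K'(x,x)\le\zeta^{-q'}(1-\zeta)^{-d}\prod_jG_\zeta(x(j))=me^{o(d)}\prod_jG_\zeta(x(j)).$$
By the claim and Markov's inequality, Lemma 15 applies with $M=me^{-cd}$, with high probability.

Let $y$ be a unit vector in the resulting subspace, let $f=Ay$, and let $P$ be the Taylor polynomial of $f/a$ of degree $q'$. On the support of the inputs,
$$|f/a-P|^2\le\|f\|_K^2\sum_{j>q'}\frac{(\varepsilon|x|^2)^j}{j!}\le\delta^{-1}(C/q')^{q'}\le m^{-2}.$$
Thus $F=aP$ satisfies the condition in Lemma 15(2), and $\|P\|^2=\|F\|_{K'}^2\ge e^{cd}/(32m)$. It follows that $\|f\|^2\ge c\,e^{cd}/m$. Summing over an orthonormal basis gives $V\ge e^{cd/2}$. ∎

## C Eigenvalues and eigenfunctions of the Gaussian kernel

We prove Lemma 8.

**Gaussian coordinates.** The measure $\omega\mu$ is $N(0,1/(1+2z))$. By [21, Section 4.3.1],
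$$\tilde\ell_n=(1-r)r^n,\qquad\tilde e_n(s)/\tilde e_0(s)=\mathrm{He}_n(\varrho s)/\sqrt{n!}.\tag{14}$$
Here $r=\varepsilon(1+O(\varepsilon))/(1+2z)$ and $\varrho^2=1+2z+O(\varepsilon)$, while $\tilde e_0^2/\omega$ has the form $e^{O(\varepsilon)+O(\varepsilon)s^2}$. Mehler's formula reads
$$\sum_n\zeta^n\,\mathrm{He}_n(u)^2/n!=(1-\zeta^2)^{-1/2}e^{\zeta u^2/(1+\zeta)}.\tag{15}$$
Taking $\zeta$ small in terms of $p$ gives the moment bound in (b). Taking $\zeta=r^\beta$ gives (c). The other assertions follow directly from (14).

**Bounded coordinates.** Put $\nu=e^{-\varepsilon s^2}\omega\mu$. Then $\tilde e_n=\sqrt\omega\,e^{-\varepsilon s^2/2}u_n$, where $(\tilde\ell_n,u_n)$ are the eigenpairs of $e^{\varepsilon ss'}$ on $L^2(\nu)$. For this kernel, $\sum f_js^j$ has squared RKHS norm $\sum f_j^2\,j!/\varepsilon^j$.

By comparison with Legendre polynomials, a polynomial of degree $n$ and unit $L^2(\nu)$ norm has coefficients and supremum at most $C^{n+1}$. Let $h_n=e^{O(n+1)}$ be the least squared norm of a monic polynomial of degree $n$. Apply the min–max principle to the polynomials of degree at most $n$, and to the orthogonal complement of those of degree below $n$. This gives
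$$\frac{\varepsilon^n}{n!}\big(h_n^{-1}+C^{n+1}\varepsilon\big)^{-1}\le\tilde\ell_n\le\frac{\varepsilon^n}{n!}\big(h_n+C^{n+1}\varepsilon\big).$$
We have $h_0=1+O(\varepsilon)$ and $h_1=1-\gamma z+O(z^2+\varepsilon)$, while $h_2$ is within $O(z+\varepsilon)$ of its value for $\mu$. This proves (a).

The squared RKHS norm of $u_n$ is $1/\tilde\ell_n$. By Cauchy–Schwarz, $u_n$ is therefore uniformly within $C^{n+1}\sqrt\varepsilon$ of its Taylor polynomial of degree $n$. It follows that $\sup|u_n|\le C^{n+1}$.

The eigenvalue equation shows that $u_0$ is constant up to $O(\varepsilon)$, so $u_0=1+O(\varepsilon)$. The function $u_1$ is affine up to $O(\sqrt\varepsilon)$, has unit norm, and is orthogonal to $u_0$. Hence $u_1=\pm s+O(z+\sqrt\varepsilon)$, which proves (b).

Finally, (a) and (b) show that $\sum\ell_n^\beta e_n^2$ and $\omega^{-1}\sum\tilde\ell_n^\beta\tilde e_n^2$ both equal $1+zs^2+O(z^2+\varepsilon)$. Since $\log\omega=z-zs^2+O(z^2)$, part (c) follows. ∎
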